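# MARTINGALE INEQUALITIES FOR CONVEX SPECTRAL FUNCTIONS VIA SCALAR DOMINATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove that a dyadic martingale transform of a function $F$ with values in a UMD space is bounded at every point by a constant times an average of scalar transforms of functions $\pm\|F\|$. This property characterizes UMD spaces. It shows that every two-weight norm inequality valid for all scalar dyadic transforms is also valid with values in any UMD space. It also gives a dimension-free transfer principle for convex spectral functions: an inequality for coordinatewise transforms of vector martingales lifts to matrix martingales, once the singular values of the input are replaced by their Hardy averages. Finally, let $E$ be a symmetric space with UMD constant $\beta$. We bound the UMD constant of each corresponding operator space by $C\beta\sqrt{\log(e\beta)}$, where $C$ depends only on the exponents of the averaging operator and its norm on $E$.

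## 1. INTRODUCTION

A function of the eigenvalues or singular values of an operator tends to behave like its restriction to diagonal operators. This principle goes back to von Neumann. Borwein, Read, Lewis and Zhu [1] established it for convexity, conjugates and subgradients of functions of compact operators. Their proofs work at one operator at a time, where a commutation theorem reduces the question to sequences. Many uses of convexity, however, involve a whole martingale. Its values need not commute, so there is no diagonal to which one can restrict.

The basic martingale inequality is the one defining UMD spaces. Schatten classes and noncommutative $L_p$-spaces are UMD for $1<p<\infty$ [14, Corollary 7.7]. Huang and Sukochev [4] recently proved that a symmetric operator space is UMD whenever its function space is, solving [14, Problem 7.8]. Their approach uses the fact, due to Rubio de Francia [16], that the Köthe–Bochner space $E(X)$ is UMD when $E$ and $X$ are. We ask what happens to an individual inequality and to its constant.

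Our main result, Theorem 4.1, says that in a UMD space $X$ every dyadic martingale transform satisfies
$$\|T_\varepsilon F\|\le C_X\sum_i\theta_i\,\bigl|T_{w_i}(\eta_i\|F\|)\bigr|\quad\text{at every point}.$$
Here the $\theta_i$ are convex weights, the $\eta_i$ are sign functions and the $T_{w_i}$ are scalar transforms. The closest earlier results are the pointwise bounds by positive sparse operators, proved by Lacey [7] for martingale transforms and, in a related form, by Hänninen and Hytönen [3] for vector-valued singular integrals. Those bounds transfer inequalities that hold for sparse operators. Ours needs an inequality only for the transforms themselves, so it covers the general pairs of weights of Nazarov, Treil and Volberg [10].

We deduce the transfer principle for convex spectral functions in Theorem 4.3. We also show that the UMD constant of $E(X)$ is at most $C_X\alpha(E)$, where $\alpha(E)$ is the norm of transforms whose signs may depend on the coordinate, and that $\alpha(E)\le C\beta(E)\sqrt{\log(e\beta(E))}$. The operator versions involve a Hardy averaging operator. We do not prove that this operator or the logarithm can be removed. In particular, we do not decide whether the UMD constants of a symmetric space and its operator spaces agree up to an absolute factor.

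Section 2 collects estimates for two changes of measure. Section 3 uses them to bound a vector-valued bilinear form by three scalar quantities. Section 4 contains the domination theorem and the transfer principle, Section 5 treats UMD constants, and Section 6 gives examples.

We now fix notation. All spaces are regarded as real, and $C$ denotes an absolute constant unless a dependence is indicated. Let $\Omega=\{-1,1\}^N$ carry the uniform probability, and let $\mathbf E_n$ denote conditional expectation given the first $n$ coordinates. Put $d_0f=\mathbf Ef$ and $d_nf=\mathbf E_nf-\mathbf E_{n-1}f$. A *transform* is an operator
$$T_wf=\sum_{n=0}^Nw_n\,d_nf,$$
where $w_n=\pm1$ depends only on the coordinates before the $n$th. For scalar $f$ we write
$$Sf=\Bigl(\sum_n|d_nf|^2\Bigr)^{1/2},\qquad Mf=\max_n\mathbf E_n|f|.$$
By Khintchine's inequality, $Sf$ is at most $\sqrt2$ times the mean of $|T_wf|$ over constant signs $w_n$.

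Let $\beta(X)$ be the supremum, over $N$ and $w$, of the norm of $T_w$ on $L_2(\Omega;X)$. This is the usual UMD constant. It also bounds transforms by predictable multipliers in $[-1,1]$ in any filtration, and $\beta(X^*)=\beta(X)$ [5, Chapter 4]. UMD spaces are superreflexive, so Pisier's theorem [12] gives the following.

**Fact:** If $X$ is UMD, there are $c,r<\infty$ such that $\mathbf E\sum_k\|f_k-f_{k-1}\|^r\le c$ for every martingale in the unit ball of $X$ or $X^*$, on any probability space.

**Definition 1.1.** For $a,b\ge0$ on $\Omega$, let
$$\mathcal T(a,b)=\mathbf E\Bigl[\sum_{n=0}^N|d_na|\,|d_nb|+b\,Sa+a\,Sb\Bigr].$$

## 2. TWO MEASURES AND THEIR CARLESON SETS

We pass to continuous time, so that stopping times do not overshoot. For the stochastic calculus used below, see [15].

Let $B$ be a Brownian motion with its usual filtration $(\mathcal F_t)$. Put $\zeta_0=0$, and let $\zeta_n$ be the first time after $\zeta_{n-1}$ at which $B$ has moved by $1$. We identify the coordinates of $\Omega$ with the signs of the first $N$ moves and put $\ze=\zeta_N$. The durations of the moves have mean $1$ and are independent of the signs.

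A function $f$ on $\Omega$ gives a continuous martingale $f_t=\mathbf E(f\mid\mathcal F_t)$ on $[0,\zeta]$, which is affine in $B_t$ during each move. Write $[F,G]$ for the scalar covariation of an $X$-valued and an $X^*$-valued process. Then
$$\mathbf E\int|d[F,G]|=\mathbf E\sum_{n\ge1}|\langle d_nF,d_nG\rangle|.\tag{1}$$
For $a,b\ge0$, conditional Jensen and positivity give
$$\mathbf E\bigl(b[a]_\zeta^{1/2}\bigr)\le\mathbf E(b\,Sa),\qquad\sup_ta_t\le2Ma.\tag{2}$$

**Assumption 1:** In this section $a$ and $b$ are strictly positive functions on $\Omega$. We write $\mathcal T=\mathcal T(a,b)$. The probabilities $P_a$ and $P_b$ have densities proportional to $a$ and $b$, and expectations $\mathbf E_a$ and $\mathbf E_b$.

The ratio $\lambda_t=b_t/a_t$ is a bounded $P_a$-martingale, and $1/\lambda_t$ is a bounded $P_b$-martingale. Put $\tau_0=0$. Let $\tau_k$ be the first time after $\tau_{k-1}$ at which $\lambda$ has doubled or halved, or $\zeta$ if there is no such time. Let $\nu$ be the first index with $\tau_\nu=\zeta$. We call $I_k=(\tau_{k-1},\tau_k]$ the $k$th *step*, and write $f(k)=f_{\tau_k}$ and $\mathcal G_k=\mathcal F_{\tau_k}$.

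**Definition 2.1.** A random set $\mathcal A\subset\{0,\dots,\nu\}$ with $\{k\in\mathcal A\}\in\mathcal G_k$ is *$K$-Carleson* for a probability $Q$ if
$$\mathbf E_Q\bigl(\#\{l\ge k:l\in\mathcal A\}\mid\mathcal G_k\bigr)\le K\quad\text{for all }k.$$
A continuous adapted increasing process $A$ is *$K$-Carleson* for $Q$ if $\mathbf E_Q(A_\zeta-A_\tau\mid\mathcal F_\tau)\le K$ for all stopping times $\tau\le\zeta$.

The first condition extends at once to stopping indices $k$. Let $h\ge0$ be continuous and adapted. Stopping when $h$ first exceeds a level, and integrating over levels, gives
$$\mathbf E_Q\sum_{k\in\mathcal A}h(k)\le K\,\mathbf E_Q\sup_th_t,\qquad\mathbf E_Q\int h\,dA\le K\,\mathbf E_Q\sup_th_t.\tag{3}$$

Each statement below also holds with $a$ and $b$ exchanged. The first part of the next lemma is a form of Fefferman's inequality.

**Lemma 2.2.** *If $A$ is absolutely continuous and $K$-Carleson for $P_b$, then*
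$$\mathbf E\int b_t\sqrt{d[a]\,dA}\le\sqrt{2K}\;\mathbf E(b\,Sa).\tag{4}$$
*Further,*
$$\mathbf E\bigl(a\sup_tb_t\bigr)\le C\mathcal T.\tag{5}$$

**Proof** By Cauchy–Schwarz and (3),
$$\mathbf E_b\int\sqrt{d[a]\,dA}\le\Bigl(\mathbf E_b\int[a]^{-1/2}d[a]\Bigr)^{1/2}\Bigl(\mathbf E_b\int[a]^{1/2}dA\Bigr)^{1/2}\le\sqrt{2K}\,\mathbf E_b[a]_\zeta^{1/2}.$$
Multiplying by $\mathbf Eb$ and using (2) gives (4).

By Girsanov's theorem, $b_t-\int_0^ta_u^{-1}d[a,b]_u$ is a $P_a$-local martingale with quadratic variation $[b]$. Davis's inequality therefore gives
$$\mathbf E\bigl(a\sup_tb_t\bigr)\le\mathbf Ea\,\mathbf Eb+C\,\mathbf E\bigl(a[b]_\zeta^{1/2}\bigr)+\mathbf E\int|d[a,b]|.$$
Now apply (1) and (2). ♣

Together, (3) and (5) bound $\mathbf E\sum_{k\in\mathcal A}a(k)b(k)$ by $CK\mathcal T$ when $\mathcal A$ is $K$-Carleson for one of the measures. The key observation is that being Carleson for both reduces $K$ to its logarithm.

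**Lemma 2.3. (Splitting)** *Let $\mathcal A$ be $K$-Carleson for both $P_a$ and $P_b$, with $K\ge2$. Then $\mathcal A\subset\mathcal A^a\cup\mathcal A^b$, where $\mathcal A^a$ is $(C\log K)$-Carleson for $P_a$ and $\mathcal A^b$ is $(C\log K)$-Carleson for $P_b$. Consequently,*
$$\mathbf E\sum_{k\in\mathcal A}a(k)b(k)\le C(\log K)\,\mathcal T.\tag{6}$$

**Proof** The ratio $\xi=\lambda(l)/\lambda(l-1)$ has conditional $P_a$-mean $1$. The quantity $\xi-1-\log\xi$ is nonnegative, and exceeds $1/6$ when $\xi\in\{1/2,2\}$. This happens on every step except perhaps the last. Summing over steps, for stopping indices $k\le k'\le\nu$ we obtain
$$\mathbf E_a(k'-k\mid\mathcal G_k)\le1+6\,\mathbf E_a\Bigl(\log\frac{\lambda(k)}{\lambda(k')}\Bigm|\mathcal G_k\Bigr).\tag{7}$$

Let $u_1$ be the first element of $\mathcal A$. Let $v_i$ be the first index after $u_i$ with $\lambda(v_i)/\lambda(u_i)\notin(1/K,K)$, or $\nu+1$ if there is none. Let $u_{i+1}$ be the first element of $\mathcal A$ not less than $v_i$. The *segments* $[u_i,v_i)$ cover $\mathcal A$. Assign to $\mathcal A^a$ the first segment and every segment whose predecessor ended by an upward exit. Assign the others to $\mathcal A^b$.

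By (7), the remaining length of a segment, seen from any of its indices, has conditional $P_a$-mean at most $2+6\log(2K^2)$.

Fix $k$. At most one segment contains $k$, and we count separately the first segment that begins after $k$. Any other later segment of $\mathcal A^a$ has a predecessor that begins after $k$ and exits upward. The conditional mean number of segments beginning after $k$ is at most $K$. Each exits upward with conditional $P_a$-probability at most $1/K$, since $\lambda$ is a positive $P_a$-martingale. Thus $\mathcal A^a$ is Carleson for $P_a$ with constant $3(2+6\log(2K^2))$.

The same argument with $1/\lambda$ and $P_b$ treats $\mathcal A^b$. Finally, (3) and (5) give (6). ♣

Within one step the two measures are comparable, and the UMD property applies directly.

**Lemma 2.4. (One step)** *Let $\tau_{k-1}\le\sigma\le\tau\le\tau_k$ be stopping times and let $D\in\mathcal F_\sigma$. Let $U,V$ be bounded martingales on $[\sigma,\tau]$ with values in finite-dimensional subspaces of $X$ and $X^*$. Suppose $\|U_\tau\|\le\gamma a_\tau$ and $\|V_\tau\|\le\gamma'b_\tau$ on $D$. Then*
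$$\mathbf E\,1_D\int_\sigma^\tau|d[U,V]|\le2\beta(X)\gamma\gamma'\,\mathbf E\,1_D\,a(k)b(k).$$

**Proof** Put $\ell=\lambda(k-1)$. Transform $1_D\ell^{1/2}U$ by the predictable sign of the density of $[U,V]$, and pair the result with $1_D\ell^{-1/2}V_\tau$. The UMD inequality applies by approximation with simple multipliers. Since $a_t^2$ and $b_t^2$ are submartingales, the left side is at most
$$\beta(X)\gamma\gamma'\bigl(\mathbf E1_D\,\ell\,a(k)^2\bigr)^{1/2}\bigl(\mathbf E1_D\,\ell^{-1}b(k)^2\bigr)^{1/2}.$$
Both $\ell a(k)^2$ and $\ell^{-1}b(k)^2$ are at most $2a(k)b(k)$. ♣

## 3. THE TESTING INEQUALITY

We keep Assumption 1. Let $X$ be UMD, and let $F:\Omega\to X$ and $G:\Omega\to X^*$ satisfy $\|F\|\le a$ and $\|G\|\le b$. Then $\rho_t=F_t/a_t$ is a $P_a$-martingale in the unit ball of $X$, and $s_t=G_t/b_t$ is a $P_b$-martingale in the unit ball of $X^*$.

For $j\ge0$ define the stochastic interval
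$$J^s_{k,j}=\Bigl\{t\in I_k:\ 2^{-j}<\sup_{\tau_{k-1}\le u\le t}\|s_u-s(k-1)\|\le2^{1-j}\Bigr\},$$
and let $\mathcal S_j=\{k:J^s_{k,j}\ne\emptyset\}$. These intervals cover $I_k$, apart from an initial part on which $s$ is constant. Define $J^\rho_{k,j}$ and $\mathcal R_j$ in the same way from $\rho$.

Put $K_j=2+c2^{jr}$. Apply the Fact conditionally, sampling at the times $\tau_k$ and at the left endpoints of these intervals. It shows that
$$\mathcal R_j\text{ is }K_j\text{-Carleson for }P_a,\qquad\mathcal S_j\text{ is }K_j\text{-Carleson for }P_b.\tag{8}$$

**Lemma 3.1. (Slowly changing directions)** *Let $v(k)$ be $\mathcal G_k$-measurable and lie in the unit ball of a finite-dimensional subspace of $X$. Suppose $\{k\ge1:v(k)\ne v(k-1)\}$ is $K$-Carleson for $P_a$, with $K\ge2$. Define $y$ by $dy=\langle v(k-1),ds\rangle$ on $I_k$. Then*
$$\mathbf E\int b_t\,|d[a,y]|\le C_X(\log K)\,\mathcal T.$$

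**Proof** A *block* is a maximal run of steps $k$ on which $v(k-1)$ is constant. On a block, $y$ has the increments of a $P_b$-martingale bounded by $1$. So from any stopping time to the end of its block, the increment of $[y]$ has conditional $P_b$-mean at most $1$.

Put $\Lambda_j=2^jK_j$. Call step $l$ *late* if there are $j\ge0$ and $k\le k'<l$ such that
$$k\text{ is in the block of }l,\qquad k\in\mathcal S_j,\qquad\lambda(k')\le\lambda(k)/\Lambda_j.$$
Otherwise call it *early*. This is decided at time $\tau_{l-1}$, and the late steps form a final part of each block.

*Late steps.* Given $\mathcal G_k$, the $P_b$-probability that $\lambda$ ever falls to $\lambda(k)/\Lambda_j$ is at most $1/\Lambda_j$. By (8), after any stopping time the conditional mean number of subsequent blocks containing a late step is at most $\sum_jK_j/\Lambda_j=2$. Including the current block, we find that $A=\int1_{\rm late}\,d[y]$ is $3$-Carleson for $P_b$. By (4), the late steps contribute at most $\sqrt6\,\mathcal T$.

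*Early steps.* Let $\mathcal E_j$ be the set of early steps in $\mathcal S_j$. It is $K_j$-Carleson for $P_b$. We show that it is also Carleson for $P_a$.

If $k<l$ are elements of $\mathcal E_j$ in one block, then $\lambda(l-1)>\lambda(k)/\Lambda_j$, so $\lambda(k)/\lambda(l)\le2\Lambda_j$. Conditionally on $\mathcal G_k$, this last ratio is the density of $P_a$ with respect to $P_b$ on $\mathcal G_l$. Hence the number of such $l$ has conditional $P_a$-mean at most $2\Lambda_jK_j$.

From any index onward, the conditional $P_a$-mean number of blocks is at most $K+1$. Apply the preceding estimate at the first remaining element of $\mathcal E_j$ in each block. This shows that $\mathcal E_j$ is $(K+1)(1+2\Lambda_jK_j)$-Carleson for $P_a$. By (6),
$$\mathbf E\sum_{k\in\mathcal E_j}a(k)b(k)\le C_X(j+\log K)\,\mathcal T.\tag{9}$$

On $I_k$ put $y'=\langle v(k-1),s-s(k-1)\rangle$. Then $b_ty'_t$ is a martingale there for the original probability, and
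$$b_t\,d[a,y]=d[a,by']-y'\,d[a,b].$$
On $J^s_{k,j}$ we have $|y'|\le2^{1-j}$. Two applications of the scalar case of Lemma 2.4 give
$$\mathbf E\,1_{\{k\in\mathcal E_j\}}\int_{J^s_{k,j}}b_t\,|d[a,y]|\le C2^{-j}\,\mathbf E\,1_{\{k\in\mathcal E_j\}}a(k)b(k).$$
Sum over $k$ using (9), and then over $j$. ♣

**Theorem 3.2. (Testing inequality)** *Let $X$ be UMD. If $F:\Omega\to X$ and $G:\Omega\to X^*$ satisfy $\|F\|\le a$ and $\|G\|\le b$, then*
$$\mathbf E\sum_{n=0}^N|\langle d_nF,d_nG\rangle|\le C_X\,\mathcal T(a,b).$$
*The constant depends only on an upper bound for $\beta(X)$.*

**Proof** By continuity we may assume $a,b>0$. The term $n=0$ is at most $\mathbf Ea\,\mathbf Eb\le\mathcal T$. By (1), it remains to estimate $\mathbf E\int|d[F,G]|$.

On $I_k$ define
$$U_t=F_t-a_t\rho(k-1),\qquad V_t=G_t-b_ts(k-1),$$
$$dx=\langle d\rho,s(k-1)\rangle,\qquad dy=\langle\rho(k-1),ds\rangle.$$
Bilinearity gives
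$$d[F,G]=d[U,V]+d[a,\langle\rho(k-1),G\rangle]+d[\langle F,s(k-1)\rangle,b]-\langle\rho(k-1),s(k-1)\rangle\,d[a,b].$$
Applying the product rule to $G=bs$ and $F=a\rho$, we obtain
$$|d[F,G]|\le|d[U,V]|+b_t|d[a,y]|+a_t|d[x,b]|+3|d[a,b]|.\tag{10}$$
The last term contributes at most $3\mathcal T$.

The first term is carried by the intervals $J^\rho_{k,i}\cap J^s_{k,j}$. On such an interval, $\|U_t\|\le2^{1-i}a_t$ and $\|V_t\|\le2^{1-j}b_t$. By (8), the set $\mathcal R_i\cap\mathcal S_j$ is $\max(K_i,K_j)$-Carleson for both measures. Lemma 2.4 and (6) therefore give
$$\mathbf E\int|d[U,V]|\le C_X\sum_{i,j\ge0}2^{-i-j}(1+i+j)\,\mathcal T\le C_X\mathcal T.$$

For the second term we use the approximation by jumps familiar from variational inequalities for martingales [13]. For $m\ge0$, put $\rho^m(0)=\rho(0)$ and
$$\rho^m(k)=\begin{cases}\rho(k)&\text{if }\|\rho(k)-\rho^m(k-1)\|\ge2^{-m},\\ \rho^m(k-1)&\text{otherwise.}\end{cases}$$
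Then $\|\rho^m(k)-\rho(k)\|\le2^{-m}$. By the Fact, the indices at which $\rho^m$ changes form a $K_m$-Carleson set for $P_a$.

With $\rho^{-1}=0$ we have $\rho(k)=\sum_{m\ge0}(\rho^m(k)-\rho^{m-1}(k))$. The $m$th summand has norm at most $3\cdot2^{-m}$, and changes on a $2K_m$-Carleson set. Lemma 3.1 gives
$$\mathbf E\int b_t|d[a,y]|\le C_X\sum_{m\ge0}2^{-m}(1+m)\,\mathcal T\le C_X\mathcal T.$$
The third term of (10) is symmetric.

Finally, suppose the best constants were unbounded along a sequence of spaces with bounded UMD constants. Their $\ell_2$-sum would be a UMD space contradicting what we have just proved. ♣

## 4. DOMINATION AND CONVEX SPECTRAL FUNCTIONS

A separation argument turns Theorem 3.2 into a pointwise statement.

**Theorem 4.1. (Scalar domination)** *For a Banach space $X$ the following are equivalent:*

- (i) *$X$ is UMD;*
- (ii) *there is a constant $C_X$ with the following property. Given $N$, a function $F:\Omega\to X$, a function $a\ge\|F\|$ and a transform $T_\varepsilon$, there are finitely many transforms $T_{w_i}$, functions $\eta_i:\Omega\to\{-1,1\}$ and numbers $\theta_i\ge0$ with sum $1$, such that*
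$$\|T_\varepsilon F\|\le C_X\sum_i\theta_i\,|T_{w_i}(\eta_ia)|\quad\text{everywhere on }\Omega.$$

*The constant in* (ii) *depends only on an upper bound for $\beta(X)$.*

**Proof** Scalar transforms are isometries of $L_2(\Omega)$, so (ii) implies (i).

Assume (i). For $b\ge0$ put $\Gamma(b)=\max_{w,\eta}\mathbf E\,b\,|T_w(\eta a)|$. For $n\ge1$ the product $d_na\,d_nb$ depends only on the first $n-1$ coordinates. Taking its sign for $w_n$ gives $\mathbf E\sum_n|d_na||d_nb|\le\Gamma(b)$.

Khintchine's inequality gives $\mathbf E(b\,Sa)\le\sqrt2\,\Gamma(b)$. Since $T_w$ is self-adjoint, taking for $\eta$ the sign of $T_wb$ gives $\mathbf E\,a|T_wb|\le\Gamma(b)$. Hence also $\mathbf E(a\,Sb)\le\sqrt2\,\Gamma(b)$, and so $\mathcal T(a,b)\le4\Gamma(b)$.

Choose $G$ with $\|G\|=b$ and $\langle T_\varepsilon F,G\rangle=b\|T_\varepsilon F\|$. Theorem 3.2 yields
$$\mathbf E\,b\|T_\varepsilon F\|\le C_X\Gamma(b)\quad\text{for every }b\ge0.\tag{11}$$

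Let $\mathcal K\subset\mathbf R^\Omega$ be the convex hull of the finitely many functions $C_X|T_w(\eta a)|$. Suppose $\|T_\varepsilon F\|$ lay outside the closed convex set $\mathcal K-\mathbf R_+^\Omega$. A strictly separating functional would be given by some $b\ge0$, contradicting (11). ♣

We now turn to operators. Let $\mathcal M$ be a von Neumann algebra with a faithful normal semifinite trace, and let $\mu_t(A)$ be the singular value function of $A$ [2]. For a compact operator, $\mu_t(A)$ is the $j$th singular value $\sigma_j(A)$ when $j-1\le t<j$.

Fix $1<p<q<\infty$. For a decreasing function $f\ge0$ on $(0,\infty)$, define its *Hardy average*
$$(Hf)(t)=\Bigl(\frac1t\int_0^tf^p\Bigr)^{1/p}+\Bigl(\frac1t\int_t^\infty f^q\Bigr)^{1/q}.$$
For a decreasing sequence, we apply $H$ to the corresponding step function and evaluate at the integers. The next lemma is a standard interpolation estimate.

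**Lemma 4.2.** *Let $t>0$. Each $A\in\mathcal M$ whose support has finite trace can be written as $A'+A''$, with*
$$\max\{t^{-1/p}\|A'\|_p,\ t^{-1/q}\|A''\|_q\}\le(H\mu(A))(t).$$
*Every decomposition $Z=Z'+Z''$ satisfies*
$$\frac1t\int_0^t\mu(Z)\le t^{-1/p}\|Z'\|_p+t^{-1/q}\|Z''\|_q.$$

**Proof** Use the polar decomposition $A=W|A|$, and put $A'=W(|A|-\mu_t(A))_+$. Then $\|A'\|_p^p\le\int_0^t\mu(A)^p$ and $\|A''\|_q^q=t\mu_t(A)^q+\int_t^\infty\mu(A)^q$, which gives the first claim. The second follows from the subadditivity of $\int_0^t\mu(\cdot)$ and Hölder's inequality. ♣

**Theorem 4.3. (Transfer principle)** *Let $\phi,\psi:\Omega\times\mathbf R^m\to\mathbf R$ be invariant under changes of sign of the coordinates of $\mathbf R^m$, with $\phi(\omega,\cdot)$ convex for each $\omega$. Suppose*
$$\mathbf E\,\phi\bigl(\omega,(T_{w^1}x_1,\dots,T_{w^m}x_m)\bigr)\le\mathbf E\,\psi(\omega,x)$$
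*for all $x:\Omega\to\mathbf R^m$ and all transforms $T_{w^1},\dots,T_{w^m}$. Then every $m\times m$ matrix-valued function $F$ and every transform $T_\varepsilon$ satisfy*
$$\mathbf E\,\phi\bigl(\omega,\sigma(T_\varepsilon F)/C_{p,q}\bigr)\le\mathbf E\,\psi\bigl(\omega,H\sigma(F)\bigr).$$
*The constant depends only on $p$ and $q$.*

**Proof** Fix $j$ and put $a_j=(H\sigma(F))_j$. Split $F=F'+F''$ at each point by Lemma 4.2, with $t=j$. Apply Theorem 4.1, with majorant $a_j$, to $j^{-1/p}F'$ and $j^{-1/q}F''$ in the respective Schatten classes. Combining the two convex combinations gives
$$\sigma_j(T_\varepsilon F)\le C_{p,q}\,\mathbf E'\,|T_{w^j}(\eta_ja_j)|,\tag{12}$$
where $\mathbf E'$ averages over a choice of $(w^j,\eta_j)$ on an auxiliary finite probability space.

Make these choices independently for $j=1,\dots,m$. A convex sign-invariant function is increasing in the modulus of each coordinate. Hence (12) and Jensen's inequality give
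$$\phi\bigl(\omega,\sigma(T_\varepsilon F)/C_{p,q}\bigr)\le\mathbf E'\,\phi\bigl(\omega,(T_{w^j}(\eta_ja_j))_j\bigr).$$
Take expectations, and use the hypothesis and the sign invariance of $\psi$. ♣

## 5. UMD CONSTANTS

Let $E$ be a UMD Banach function space over a $\sigma$-finite measure space. It is reflexive, so its dual is its Köthe dual $E'$.

**Definition 5.1.** Let $\alpha(E)$ be the least constant such that, for every $N$,
$$\mathbf E\sum_n\int|d_nx|\,|d_ny|\le\alpha(E)\,\|x\|_{L_2(\Omega;E)}\|y\|_{L_2(\Omega;E')}.$$

By duality, $\alpha(E)$ is the best bound for transforms whose signs may also depend on the point of the underlying measure space. Khintchine's inequality bounds $S$ by $\sqrt2\beta(E)$ on $L_2(\Omega;E)$ and on $L_2(\Omega;E')$. Thus
$$\beta(E)\le\alpha(E)\le2\beta(E)^2.\tag{13}$$
The splitting lemma improves the upper bound considerably.

**Lemma 5.2.** *If $a,b>0$ satisfy $Ma\le Ka$ and $Mb\le Kb$, with $K\ge2$, then*
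$$\mathbf E\sum_n|d_na|\,|d_nb|\le\mathbf E(ab)+C\sqrt{\log K}\;\mathbf E(b\,Sa+a\,Sb).$$

**Proof** We first show that $\{0,\dots,\nu\}$ is $CK$-Carleson for both measures. Fix $k$ and put $a^\sharp=\sup_{t\ge\tau_k}a_t$. By (2), $a^\sharp\le2Ka$ and $b(k)\le2Kb$. For $u\ge a(k)$, optional stopping gives
$$\mathbf E(a1_{\{a^\sharp\ge u\}}\mid\mathcal G_k)=u\,P(a^\sharp\ge u\mid\mathcal G_k).$$
Integrating against $du/u$, we obtain
$$\mathbf E_a\Bigl(\log\frac{a}{a(k)}\Bigm|\mathcal G_k\Bigr)\le\frac{\mathbf E(a^\sharp\mid\mathcal G_k)}{a(k)}\le2K.$$
Now (7), with $k'=\nu$, proves the claim for $P_a$. The case of $P_b$ is symmetric.

Apply Lemma 2.3 to this set. Say that step $k+1$ has type $a$ if $k\in\mathcal A^a$, and type $b$ otherwise. Let $A^a$ and $A^b$ be the parts of $[\log\lambda]$ accumulated on steps of each type.

Under $P_a$, the process $\log\lambda+\frac12[\log\lambda]$ is a local martingale, and $\log\lambda$ varies by at most $\log4$ on a step. So the increment of $[\log\lambda]$ over the rest of any step has conditional mean at most $2\log4$. It follows that $A^a$ is $(C\log K)$-Carleson for $P_a$. The same holds for $A^b$ and $P_b$.

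Write $da_t=a_tf_t\,dB_t$ and $db_t=b_tg_t\,dB_t$, so that $d[\log\lambda]=(f-g)^2dt$. The elementary inequality
$$|fg|-fg\le2\min(|f|,|g|)\,|f-g|$$
gives
$$|d[a,b]|\le d[a,b]+2b_t\sqrt{d[a]\,dA^b}+2a_t\sqrt{d[b]\,dA^a}.$$
Integrate, and use (1), (4) and $\mathbf E[a,b]_\zeta=\mathbf E(ab)-\mathbf Ea\,\mathbf Eb$. ♣

**Theorem 5.3. (Function spaces)** *Let $E$ be a UMD Banach function space and $X$ a UMD space. Then:*

- (i) $\beta(E(X))\le C_X\,\alpha(E)$, *where $C_X$ depends only on an upper bound for $\beta(X)$;*
- (ii) *$M$ has norm at most $C\alpha(E)$ on $L_2(\Omega;E)$ and on $L_2(\Omega;E')$;*
- (iii) $\alpha(E)\le C\beta(E)\sqrt{\log(e\beta(E))}$.

**Proof** Let $a\in L_2(\Omega;E)$ and $b\in L_2(\Omega;E')$ be nonnegative. Form $\mathcal T(a,b)$ at each point of the underlying measure space. Integrating gives
$$\int\mathcal T(a,b)\le\bigl(\alpha(E)+2\sqrt2\beta(E)\bigr)\|a\|\|b\|\le4\alpha(E)\|a\|\|b\|.\tag{14}$$
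Since $E'(X^*)$ is norming for $E(X)$, part (i) follows from (14) and Theorem 3.2. Part (ii) follows from (14) and (5).

For (iii) we use Rubio de Francia's iteration. Let $K=C\alpha(E)\ge2$ be at least twice both norms in (ii). Given $x\in L_2(\Omega;E)$ and $y\in L_2(\Omega;E')$, put
$$a=\sum_{j\ge0}K^{-j}M^j|x|,\qquad b=\sum_{j\ge0}K^{-j}M^j|y|.$$
Then $|x|\le a$, $\|a\|\le2\|x\|$ and $Ma\le Ka$, and likewise for $b$. At each point of the measure space, each of $a$ and $b$ is either identically zero or strictly positive on $\Omega$.

Apply Theorem 3.2 with $X=\mathbf R$, then Lemma 5.2, and integrate. This gives $\alpha(E)\le C\beta(E)\sqrt{\log K}$. By (13), $\log K\le C\log(e\beta(E))$. ♣

For a symmetric space $E$ on $(0,\infty)$, the operator space $E(\mathcal M)$ has norm $\|\mu(A)\|_E$. For a symmetric sequence space, the ideal $S_E$ has norm $\|\sigma(A)\|_E$. Let $h$ be the least constant with $\|Hf\|_E\le h\|f\|_E$ for decreasing $f\ge0$.

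The constant $h$ is finite when the Boyd indices of $E$ lie strictly between $p$ and $q$. Such $p$ and $q$ exist for every UMD symmetric space [8, Sections 1.f and 2.b]. As in [4], we reach the operator spaces through Köthe–Bochner spaces.

**Theorem 5.4. (Operator spaces)** *Let $E$ be a UMD symmetric space on $(0,\infty)$ with $h<\infty$. For every semifinite $\mathcal M$,*
$$\beta(E(\mathcal M))\le C_{p,q}\,h\,\alpha(E)\le C'_{p,q}\,h\,\beta(E)\sqrt{\log(e\beta(E))}.$$
*The same bounds hold for $S_E$ when $E$ is a symmetric sequence space.*

**Proof** Since $E$ is order continuous, it suffices to consider functions $F$ whose values are bounded and have supports of finite trace. Split each value as in Lemma 4.2, writing $F=t^{1/p}F'_t+t^{1/q}F''_t$.

The pieces are strongly measurable in $t$, since the splitting depends continuously on the monotone function $\mu_t$. As elements of $L_2(\Omega;E(L_p(\mathcal M)))$ and $L_2(\Omega;E(L_q(\mathcal M)))$, they have norms at most $h\|F\|$. The lemma also gives
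$$\mu_t(T_\varepsilon F)\le\|T_\varepsilon F'_t\|_p+\|T_\varepsilon F''_t\|_q.$$
The UMD constants of $L_p(\mathcal M)$ and $L_q(\mathcal M)$ are bounded independently of $\mathcal M$ [14], so Theorem 5.3 completes the proof. For sequences, take $t=j$ and replace $\mu_t$ in the last display by $\sigma_j$. ♣

Since $S_E$ contains $E$ isometrically, this bound has the optimal order for fixed $p$, $q$ and $h$, up to the factor $\sqrt{\log(e\beta(E))}$.

## 6. EXAMPLES

We end with three applications.

**Example 6.1.** Let $\|\cdot\|_U$ and $\|\cdot\|_V$ be lattice norms on $\mathbf R^\Omega$, and suppose $\|T_wx\|_V\le\|x\|_U$ for all scalar $x$ and all $w$. For every UMD space $X$, Theorem 4.1 gives
$$\bigl\|\,\|T_\varepsilon F\|_X\bigr\|_V\le C_X\bigl\|\,\|F\|_X\bigr\|_U.$$
The constant is independent of $N$ and of the two norms. In particular, we may take weighted Lebesgue norms with unrelated weights and exponents. Thus the two-weight estimates for Haar multipliers studied in [10] extend to Schatten classes with exponent in $(1,\infty)$, with no further condition on the weights.

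**Example 6.2.** The $k$th largest singular value is not convex for $k\ge2$, but (12) applies to it directly. Under the hypothesis of Example 6.1, matrices of every size satisfy
$$\|\sigma_k(T_\varepsilon F)\|_V\le C_{p,q}\,\|(H\sigma(F))_k\|_U\quad\text{for every }k.$$

Our last example concerns function spaces themselves.

**Example 6.3.** Let $E$ be a Banach function space with UMD constant $\beta$. Theorem 5.3 bounds the dyadic lattice maximal operator by $C\beta\sqrt{\log(e\beta)}$, improving the quadratic bound of Kalton, Lorist and Weis [6].

The same bound holds for the Hilbert transform on $L_2(\mathbf R;E)$. By Petermichl's representation [11], it suffices to estimate the dyadic shift on finite Haar sums. Its bilinear form is at most
$$C\sum_I|I|\int\operatorname{osc}_I(x)\operatorname{osc}_I(y),$$
where $\operatorname{osc}_I(x)$ is the oscillation of the means $x_1,\dots,x_4$ of $x$ over the quarters of $I$. Now
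$$\operatorname{osc}_I(x)\operatorname{osc}_I(y)\le C\sum_{i<j}|x_i-x_j|\,|y_i-y_j|.$$
This follows by compactness, since the right side vanishes only when one of the two vectors is constant.

Treat the even and odd generations of intervals separately. Each of the three ways of pairing the quarters defines a dyadic filtration, in which $I$ is split first into two pairs and then into quarters. Together these filtrations account for all six terms on the right. By Definition 5.1, the shift therefore has norm at most $C\alpha(E)$, and Theorem 5.3(iii) applies.

For general Banach spaces the quadratic bound for the Hilbert transform is sharp, by Lorist and van Neerven [9]. Function spaces therefore cannot exhibit that growth.

## REFERENCES

[1] J.M. Borwein, J. Read, A.S. Lewis and Q. Zhu, Convex spectral functions of compact operators, *J. Nonlinear Convex Anal.* **1** (2000).

[2] T. Fack and H. Kosaki, Generalized $s$-numbers of $\tau$-measurable operators, *Pacific J. Math.* **123** (1986) 269–300.

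[3] T.S. Hänninen and T.P. Hytönen, The $A_2$ theorem and the local oscillation decomposition for Banach space valued functions, *J. Operator Theory* **72** (2014) 193–218.

[4] J. Huang and F. Sukochev, The UMD property of symmetric operator spaces, arXiv:2609.14282 (2026).

[5] T. Hytönen, J. van Neerven, M. Veraar and L. Weis, *Analysis in Banach Spaces, Volume I*, Springer, 2016.

[6] N.J. Kalton, E. Lorist and L. Weis, Euclidean structures and operator theory in Banach spaces, *Mem. Amer. Math. Soc.* **288** (2023).

[7] M.T. Lacey, An elementary proof of the $A_2$ bound, *Israel J. Math.* **217** (2017) 181–195.

[8] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.

[9] E. Lorist and J. van Neerven, The bounds $\hbar_{p,X}\lesssim(\beta_{p,X})^2$ and $\beta_{p,X}\lesssim(\hbar_{p,X})^2$ are sharp, arXiv:2609.10444 (2026).

[10] F. Nazarov, S. Treil and A. Volberg, The Bellman functions and two-weight inequalities for Haar multipliers, *J. Amer. Math. Soc.* **12** (1999) 909–928.

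[11] S. Petermichl, Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol, *C. R. Acad. Sci. Paris Sér. I Math.* **330** (2000) 455–460.

[12] G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.* **20** (1975) 326–350.

[13] G. Pisier and Q. Xu, The strong $p$-variation of martingales and orthogonal series, *Probab. Theory Related Fields* **77** (1988) 497–514.

[14] G. Pisier and Q. Xu, Non-commutative $L^p$-spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. 2, North-Holland, 2003, 1459–1517.

[15] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, third edition, Springer, 1999.

[16] J.L. Rubio de Francia, Martingale and integral transforms of Banach space valued functions, in *Probability and Banach Spaces*, Lecture Notes in Math. **1221**, Springer, 1986, 195–222.
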